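# The Communication Cost of Sparse Output in High Dimensional Convex Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M\ge2$ clients whose objectives on $\mathbb R^d$ are convex and $L$-smooth in the $\ell_1$ norm. The average objective has an $s$-sparse minimizer, not necessarily unique, of $\ell_1$ norm at most $B$. Liang, Peng and Zhang solve this problem in a number of rounds that is logarithmic in $d$, and leave open whether the output can be made sparse. Maurey's argument gives a $k$-sparse output with error $O(LB^2/k)$ without using the sparsity of the minimizer. We show that this order cannot be improved with $d^\alpha$ bits for any $\alpha<s(1-1/M)$, when the other parameters are fixed and $d$ is large. The bound allows arbitrary randomized messages and unlimited local computation. The exponent is exact if $M$ divides $s$, and also if $M=2\le s$. In these cases, for $\alpha=(1+\delta)s(1-1/M)$, a protocol with unlimited local computation reaches any fixed accuracy with at most $2s(1+1/\delta)$ nonzero entries. For all other $M$ and $s$, our two exponents differ by less than one.

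## 1 Introduction

In federated learning, several clients minimize the average of their objectives while exchanging as little information as possible. When the dimension $d$ is large, one usually assumes that the average has a minimizer with only $s\ll d$ nonzero entries. The assumption keeps the cost of optimization nearly independent of $d$. It also suggests that the learned model can be small and interpretable.

Building on federated dual averaging (Yuan et al., 2021; Bao et al., 2022), Liang et al. (2023) obtain the first benefit for heterogeneous clients by gradient tracking. Under local strong convexity they obtain the second as well, because the iterates approach the minimizer and can be thresholded. Under convexity alone, their algorithm DFedDA-GT has no sparsity guarantee. Their Remark 2 poses this as a problem for future research.

There is a classical partial remedy. A near-optimal point of $\ell_1$ norm at most $B$ can be replaced by a $k$-sparse point at an additional error of $O(LB^2/k)$ (Pisier, 1981; Shalev-Shwartz et al., 2010). The support then grows like $1/\varepsilon$ for accuracy $\varepsilon$, although an exact solution with $s$ entries exists. We therefore ask:

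***How much communication is needed before the sparsity of the minimizer helps to produce a sparse output?***

### 1.1 Contribution

In this summary, all parameters other than $d$ are fixed and $d\to\infty$.

1. **A lower bound.** With $d^\alpha$ bits and $\alpha<s(1-1/M)$, every protocol with $k$-sparse output, $k\ge s$, has worst-case error $\Omega(LB^2/k)$ (Theorem 4.1). For $s\ge3$, this covers every variant of DFedDA-GT that sends $d^{1+o(1)}$ bits.

2. **A matching protocol.** With $d^\alpha$ bits and $\alpha>s-\lfloor s/M\rfloor$, the output sparsity can be independent of both $\varepsilon$ and $d$. For two clients and $s\ge2$, any $\alpha>s/2$ suffices (Theorem 4.2). The protocol assumes that each client knows its objective exactly, and it is not computationally efficient.

Thus the threshold is $s(1-1/M)$ when $M\mid s$ or $M=2\le s$. It lies strictly below the exponent $s$ of exhaustive search, and it depends on the number of clients.

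| Result | Communication | Nonzero entries at accuracy $\varepsilon$ |
|---|---|---|
| DFedDA-GT (Liang et al., 2023) | $O(d\log d)$ reals | no guarantee |
| Maurey sparsification | $O(d)$ bits | $O(\Lambda)$ |
| Any protocol (this paper) | $d^{(1-\delta)\alpha_*}$ bits | at least $\delta^2\Lambda/32$ |
| Algorithm 1, if $M$ divides $s$ or $M=2\le s$ | $d^{(1+\delta)\alpha_*}$ bits | at most $2s(1+1/\delta)$ |
| Any protocol, small $\varepsilon$ (this paper) | $d^{(1+\delta)\alpha_*}$ bits | at least $(s/M)(1+1/\delta)$ |

*Table 1: Here $\Lambda=LB^2/\varepsilon\ge1$ and $\alpha_*=s(1-1/M)$. The lower bounds concern sparsity levels $k\ge s$.*

## 2 Problem Formulation

Client $m\in[M]$ holds a differentiable function $f_m:\mathbb R^d\to\mathbb R$, where $M\ge2$ and $d\ge3$. Put $f=\frac1M\sum_mf_m$ and $f^*=\min f$. The *error* of $w$ is $f(w)-f^*$. We seek a $k$-sparse point with small error.

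**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $w(T)=\sum_{i\in T}w_i$. The vector $\mathbf 1_S$ is the indicator of $S$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute in the theorems and lemmas.

### 2.1 Basic Assumptions

**Assumption 1 (Convexity and smoothness).** Each $f_m$ is convex, and $\|\nabla f_m(w)-\nabla f_m(v)\|_\infty\le L\|w-v\|_1$ for all $w,v$.

**Assumption 2 (Sparse minimizer).** Some minimizer $w^*$ of $f$ satisfies $\|w^*\|_0\le s$ and $\|w^*\|_1\le B$.

An *instance* is a tuple $(f_1,\dots,f_M)$ satisfying both assumptions. This is the convex setting of Liang et al. (2023), with the norm of $w^*$ made explicit. Heterogeneity is unrestricted. The function $f$ may have other, dense minimizers, and our lower bound makes no claim about instances with a unique minimizer.

### 2.2 Communication Model

Client $m$ knows $f_m$ and the parameters, and has unlimited computing power. The clients share random coins and write bits on a common board. The *cost* of a protocol is the maximum total number of bits written. At the end, client 1 outputs $\hat w$, which may also depend on $f_1$.

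A method that sends finite-precision messages over a network is a special case. Our lower bound therefore holds for every communication graph and any number of local steps, even with noiseless gradients.

## 3 Algorithm

Fix $\varepsilon>0$ with $\Lambda=LB^2/\varepsilon\ge1$, and put $\nu=\varepsilon/(4M)$. The protocol first turns optimization into a problem about intersecting convex sets. It then searches for a sparse point in the intersection.

### 3.1 Reduction by Gradient Tracking

The clients compute a public, possibly dense, point $\bar w$ with
$$\|\bar w\|_1\le B,\qquad f(\bar w)-f^*\le \frac{\nu^2}{8LB^2}.\tag{1}$$
As in gradient tracking, each client subtracts its own gradient at this point:
$$g_m(w)=f_m(w)-f_m(\bar w)-\langle\nabla f_m(\bar w),w-\bar w\rangle,\qquad C_m=\{w:\|w\|_1\le B,\ g_m(w)\le\varepsilon/2\}.$$

Let $h=\sqrt{2\nu/L}/s$, and define the alphabet
$$\Sigma=\{jh\,e_i:\ i\in[d],\ j\in\mathbb Z,\ |j|h\le B\}.$$
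Its size is at most $1+2sd\sqrt{2M\Lambda}$, and hence at most
$$n:=4sd\sqrt{M\Lambda}.$$
A *word* is an element $x\in\Sigma^s$, and $\pi(x)\in\mathbb R^d$ denotes the sum of its letters. Client $m$ *owns* the words in $A_m=\{x:\pi(x)\in C_m\}$. Lemma 5.3 shows that some word is owned by every client, and that every point of $\bigcap_mC_m$ has error at most $\varepsilon$.

### 3.2 Balanced Tuples

Finding a common word is too expensive. It is enough for the clients to find a few words each, with the same mean.

**Definition 1.** An *$r$-balanced tuple* consists of multisets $P_1,\dots,P_M$ of words, of a common size between $1$ and $r$, such that $\sum_{x\in P_m}\pi(x)$ does not depend on $m$. Let $\tau_r$ be the largest size of a set of words that contains no $r$-balanced tuple with pairwise disjoint parts.

A *labelled word* is a pair $(x,m)$. A collection of labelled words is *resolved* if there is an $r$-balanced tuple in which every word of $P_m$ occurs in the collection with label $m$. If each label names an owner of its word, the common mean of the tuple is $rs$-sparse and lies in every $C_m$.

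**Algorithm 1** (input: $\varepsilon$ and $r$). Put $t=4M^2\tau_r$.

1. Compute $\bar w$ satisfying (1). Client $m$ gives weight $1$ to each $(x,m)$ with $x\in A_m$.
2. Repeat $R=\lceil3M\log(3Mn^s)\rceil$ times:
   - (a) Each client writes its total weight.
   - (b) Draw $t-1$ labelled words independently, with probabilities proportional to the weights. For each draw, the coins select a client, who selects and writes a word.
   - (c) If some client can make the sample resolved by adding one of its labelled words, the first such client writes that word. Output the common mean and stop.
   - (d) Otherwise compute the public map $\phi:\Sigma^s\to[M]$ defined in Appendix C.2. Double the weight of each $(x,m)$ with $\phi(x)=m$.
3. Output $0$.

## 4 Sparsity and Communication under Convexity

### 4.1 Lower Bound

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $1\le s\le k$ and $\alpha\ge0$. For every protocol of cost at most $d^\alpha$ with $k$-sparse output, there is an instance on which, with probability greater than $1/3$,
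$$f(\hat w)-f^*\ \ge\ \frac{LB^2}{2(1+\sqrt k)^2}\left(1-\frac1M-\frac\alpha s+\frac{\alpha}{Mk}-C\,\frac{\log(kM\log d)}{\log d}\right)_+^2.\tag{2}$$

**Remark 1.** Fix $M$ and $3\le s\le k$. Suppose that an algorithm runs for $d^{o(1)}$ rounds, and that in each round every client sends $O(d)$ numbers of $d^{o(1)}$ bits. Then $\alpha=1+o(1)$, and (2) is at least $(\frac1{72}-o(1))LB^2/(1+\sqrt k)^2$. So no sparsification step added to DFedDA-GT can improve on the order $1/k$.

At $k=s$, the bracket in (2) tends to $(1-1/M)(1-\alpha/s)$. Hence no exponent below $s$ gives $s$-sparse output at every accuracy.

### 4.2 Upper Bounds

**Theorem 4.2.** Let $\ell\ge1$ be an integer and let $\Lambda\ge1$. Consider either of the following choices:

- (a) $M$ and $s$ are arbitrary, $\gamma=s-\lfloor s/M\rfloor$ and $r=\ell$;
- (b) $M=2$, $s\ge3$ is odd, $\gamma=s/2$ and $r=2\ell$.

On every instance, the output of Algorithm 1 is $rs$-sparse and has error at most $\varepsilon$ with probability at least $2/3$. With $n=4sd\sqrt{M\Lambda}$, the cost is
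$$O\!\left(M^5\ell^2s^2\,n^{(1+1/\ell)\gamma}\log^2n+M^3\Lambda^2d\log(M\Lambda)\right).$$

For smaller budgets, one can enumerate a few coordinates and apply Maurey's argument to the rest.

**Theorem 4.3.** Let $0\le j<s\le k$ be integers and let $\Gamma=LB^2/\eta\ge1$. A deterministic protocol of cost $O(M(d^{j+1}\Gamma+kd)\log(M\Gamma))$ outputs, on every instance, a $k$-sparse point with error at most
$$\frac{LB^2}{2(k-j)}\Big(1-\frac js\Big)^2+4\eta .$$

**Remark 2.** Suppose that $M$, $s$ and $k/s$ are large, and that $\alpha/s$ is fixed in $(0,1)$. As $d\to\infty$, Theorems 4.1 and 4.3 both give $\frac{LB^2}{2k}(1-\alpha/s)^2$ to leading order. In this regime the constant in (2) is sharp.

### 4.3 The Threshold

Fix $M,s,L,B$. Let $k^*(\alpha,\varepsilon)$ be the least $k\ge s$ with the following property: for all large $d$, some protocol of cost at most $d^\alpha$ with $k$-sparse output has error at most $\varepsilon$ with probability at least $2/3$ on every instance. Put $k^*=\infty$ if there is no such $k$.

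**Corollary 4.4.** Let $\alpha_*=s(1-1/M)$ and $\Lambda=LB^2/\varepsilon\ge1$.

1. If $\alpha=(1-\delta)\alpha_*$ with $0<\delta\le1$, then $k^*\ge\delta^2\Lambda/32$. If also $\alpha>1$, then $k^*\le\max\{s,\Lambda/2+1\}$.
2. If $\alpha=(1+\delta)\alpha_*$ with $\delta>0$, then $k^*\ge\frac sM(1+1/\delta)$ for all sufficiently small $\varepsilon$. If also $M\mid s$ or $M=2\le s$, then $k^*\le2s(1+1/\delta)$ for every $\varepsilon$.

*Proof.* For fixed $k$, the last term in the bracket of (2) vanishes as $d\to\infty$.

In case 1, the remaining terms sum to at least $\delta/2$, and $(1+\sqrt k)^2\le4k$. This gives the lower bound. The upper bound is Theorem 4.3 with $j=0$ and small $\eta$.

In case 2, the remaining terms sum to $(1-\frac1M)\big(\frac{(1+\delta)s}{Mk}-\delta\big)$. This is positive for each of the finitely many $k<\frac sM(1+1/\delta)$. The upper bound is Theorem 4.2 with $\ell=\lfloor1/\delta\rfloor+1$. ∎

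## 5 An Outline of the Proofs

Both bounds concern one extremal question. How large can a family of sparse vectors be if no $M$ disjoint subfamilies have a sparse point in common in their convex hulls? We state the main lemmas here and prove them in the appendices.

### 5.1 Thin Families

Call a list $S_1,\dots,S_N$ of $s$-subsets of $[d]$ *$(a,\rho,k)$-thin* if
$$\sum_{j=1}^N(|S_j\cap T|-a)_+\le\rho|T|\qquad\text{for all }T\subseteq[d]\text{ with }|T|\le k.$$

**Lemma 5.1.** Let $0\le a\le s\le k$, $z=d/(sk)>1$ and $\rho_0=\log(64sd)/\log z$. There is an $(a,\rho_0-a/k,k)$-thin list with $N\ge z^a/4$.

For large $d$, this gives about $d^a$ sets with $\rho$ close to $1-a/k$.

### 5.2 The Hard Objectives

Put $u_j=\frac Bs\mathbf 1_{S_j}$ and $\beta=1/(1+\sqrt k)$. A client holding a nonempty set $J_m\subseteq[N]$ forms $K_m=\operatorname{conv}\{u_j:j\in J_m\}$ and
$$f_m(w)=\frac L2\Big[(1-\beta)\operatorname{dist}_2(w,K_m)^2+\beta\big(B-w([d])\big)^2\Big].\tag{3}$$

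To see where the threshold comes from, suppose that the $J_m$ are disjoint and that a $k$-sparse point lies in every $K_m$. Each client then uses an amount $1-a/s$ of the capacity allowed by thinness, and the total capacity is $\rho$. This forces $M(1-a/s)\le\rho$. The next lemma rests on a quantitative form of this observation. The constant $c_0$ is that of Lemma A.1.

**Lemma 5.2.** Suppose that an $(a,\rho,k)$-thin list of length $N$ exists, with $a\ge0$ and $0\le\rho\le2$. Let $\zeta>0$. Consider a protocol with $k$-sparse output and cost less than
$$c_0N/M-k\lceil\log_2(d+1)\rceil-4k/\zeta.$$
On some instance, with probability greater than $1/3$, its error is at least
$$\frac{LB^2\,\theta_+^2}{2(1+\sqrt k)^2},\qquad\text{where }\ \theta=1-\frac\rho M-\frac{a+\zeta}s.\tag{4}$$

### 5.3 From Optimization to Balanced Tuples

**Lemma 5.3.** If (1) holds, then $\bigcap_mA_m\ne\emptyset$, and every point of $\bigcap_mC_m$ has error at most $\varepsilon$.

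**Lemma 5.4.** If $\bigcap_mA_m\neq\emptyset$, then Algorithm 1 stops in step 2(c) with probability at least $2/3$. Step 2 costs $O(M^3\tau_r\log^2(Mn^s))$ bits.

The map $\phi$ tries to name, for each word, a client who does not own it. While the samples remain unresolved, it is rarely wrong. On a common word it is always wrong, so the weights of that word grow too quickly for the loop to continue.

### 5.4 Bounds for $\tau_r$

**Lemma 5.5.** With $\gamma=s-\lfloor s/M\rfloor$, we have $\tau_\ell\le2M^2\ell^2n^{(1+1/\ell)\gamma}$.

**Lemma 5.6.** If $M=2$ and $s\ge3$ is odd, then $\tau_{2\ell}\le13\ell\,n^{(1+1/\ell)s/2}$.

For Lemma 5.5, we follow walks that change one block of a word at a time, and deal the words out to the clients in turn. The resulting imbalance depends only on the ends of the walk. We cancel it by combining $M$ walks with the same ends, each dealt with a different cyclic shift.

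**Remark 3.** For $M=s=2$ and $k\in\{4,6,10\}$, we obtain the exponent at a fixed sparsity. Incidence graphs of projective planes and generalized polygons have $\Omega(d^{1+2/k})$ edges on at most $d$ vertices, and girth greater than $k$ (Benson, 1966). Any $k$ vertices span a forest, so the edges form a $(1,1-1/k,k)$-thin list. Apply Lemma 5.2 with $\zeta=1/(2k)$, which gives $\theta=1/(4k)$, and apply Theorem 4.2(a) with $\ell=k/2$. For each sufficiently small fixed $\varepsilon$, the optimal cost is $d^{1+2/k}$ up to a factor $O(\log^2d)$.

## 6 Related Work

The trade-off $k\asymp LB^2/\varepsilon$ is known to be optimal over the $\ell_1$ ball and the simplex (Shalev-Shwartz et al., 2010; Jaggi, 2011). In those examples, no accurate sparse point exists. Bellet et al. (2015) use such an example to prove a communication lower bound when the atoms of a dictionary are distributed. In our instances an exact $s$-sparse solution exists, and the obstacle is the cost of finding any comparably sparse point.

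Hardness in the presence of a sparse solution has been studied for running time (Natarajan, 1995; Foster et al., 2015). Under a restricted condition number $\kappa$, Axiotis and Sviridenko (2021) attain sparsity $O(s\kappa)$. Lin et al. (2026) show that the exponent of $\kappa$ is optimal in polynomial time, assuming a form of the Small-Set Expansion Hypothesis. These lower bounds are conditional, and they hold already for least squares. Ours is unconditional and uses non-quadratic objectives.

Reducing from disjointness over a large random set system follows Nisan (2002), who treated approximate packing and covering. Deciding whether two convex hulls meet, without a sparsity requirement, was studied by Kane et al. (2019) and Braverman et al. (2021). The loop in Algorithm 1 is the reweighting method of Clarkson (1995) and of distributed boosting (Balcan et al., 2012; Daumé et al., 2012). Its predictor is the one-inclusion rule of Haussler et al. (1994), as extended to partial classes by Alon et al. (2021) and to lists by Charikar and Pabbaraju (2023).

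The exponent $s/2$ for short linear dependencies among sparse vectors over finite fields is due to Naor and Verstraëte (2008). Lemma 5.6 is a version over the reals, proved with the edge-coloured walks used by Hsieh et al. (2024), and we claim no novelty for it. To our knowledge, Theorems 4.1 and 4.2 and the resulting threshold are new.

## 7 Conclusion and Future Work

Under convexity alone, a sparse minimizer does not improve the worst-case order of the sparsity–accuracy trade-off at any communication exponent below $s(1-1/M)$. When $M\mid s$ or $M=2\le s$, every larger exponent permits a support size independent of the accuracy. For the remaining pairs, we have only placed the threshold in $[s-s/M,\ s-\lfloor s/M\rfloor]$. Closing this gap, describing the behaviour at the threshold, and reducing the local computation of Algorithm 1 remain open.

## Appendix A. Auxiliary Lemmas

**Lemma A.1** (Gronemeier, 2009; Jayram, 2009). Suppose that $M$ players hold sets $J_1,\dots,J_M\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. Every randomized blackboard protocol that distinguishes the two cases with error probability at most $1/3$ costs at least $c_0N/M$ bits, where $c_0>0$ is absolute.

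**Lemma A.2.**

- (i) (Erdős and Rado, 1960.) Among more than $\ell!(M-1)^\ell$ distinct sets of size $\ell$, there are $M$ whose pairwise intersections all equal one set, called the core.
- (ii) (Moore bound.) A loopless multigraph with at most $V$ vertices and more than $2V^{1+1/\ell}$ edges has a cycle of length at most $2\ell$. Two parallel edges count as a cycle.

A *line* in $[M]^t$ is obtained by fixing all coordinates but one. It is *full* in $H\subseteq[M]^t$ if it is contained in $H$. The set $H$ *shatters* $Y\subseteq[t]$ if its projection onto $Y$ is all of $[M]^Y$. The following is the one-inclusion bound for lists. We include the usual shifting proof.

**Lemma A.3.** If $H$ shatters no set of size greater than the integer $D$, then each full line can be assigned to one of its points so that no point receives more than $D$ lines.

*Proof.* By Hall's theorem, it suffices to show that every $H'\subseteq H$ contains at most $D|H'|$ full lines.

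Shift $H'$ in direction $i$ by replacing its intersection with each line in that direction by the initial segment of the same size. This preserves $|H'|$ and the full lines in direction $i$. Suppose that a plane in directions $i,j$ had $q$ full lines in direction $j$. Then each of its lines in direction $i$ had at least $q$ points, so its first $q$ lines in direction $j$ are full afterwards. Hence the number of full lines does not decrease.

Shifting creates no new shattered set $Y$. If $i\notin Y$, the projection is unchanged. If $i\in Y$, every pattern on $Y\setminus\{i\}$ occurs after the shift with $i$-th coordinate $M$, and therefore comes from a line that was already full.

Each nontrivial shift decreases the sum of all coordinates, so repeated shifting ends in a downward closed set. In such a set, the coordinates at which a point equals $M$ form a shattered set, so there are at most $D$ of them. Charging each full line to its top point gives the bound. ∎

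**Lemma A.4.** Let $\Gamma=LB^2/\eta\ge1$.

- (i) At a public point $w$ with $\|w\|_1\le B$, the clients can publish $\nabla f(w)$ to $\ell_\infty$ accuracy $\eta/(4B)$, and $f(w)-f(0)$ to accuracy $\eta$, using $O(Md\log(M\Gamma))$ bits.
- (ii) For a public nonempty compact convex subset $X$ of this ball, they can find a public $\bar w\in X$ with $f(\bar w)\le\min_Xf+\eta$, using $O(Md\Gamma\log(M\Gamma))$ bits.

Both protocols are deterministic.

*Proof.* (i) Suppose that the clients hold numbers $b_m$ whose average has absolute value at most $G$, and want the average to accuracy $\Delta$. Each writes the integer nearest to $b_m/\Delta$ modulo $P=\lceil2M(G/\Delta+1)\rceil$. The sum of these integers has absolute value less than $P/2$, so it is recovered exactly. This requires no bound on the individual $b_m$. Since $\nabla f(w^*)=0$, we have $\|\nabla f(w)\|_\infty\le2LB$ and $|f(w)-f(0)|\le2LB^2$ on the ball, and (i) follows.

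(ii) Run the Frank–Wolfe method on $X$ with these gradient estimates and step sizes $\xi_i=2/(i+2)$. The gaps $E_i=f(w^i)-\min_Xf$ satisfy
$$E_{i+1}\le(1-\xi_i)E_i+\xi_i\eta/2+2\xi_i^2LB^2.$$
By induction, $E_i\le\eta/2+8LB^2/(i+2)$ for $i\ge1$. So $\lceil16\Gamma\rceil$ steps suffice. ∎

## Appendix B. Proofs for the Lower Bound

### B.1 Proof of Lemma 5.1

Draw $N_0=\lfloor z^a\rfloor$ independent uniform $s$-subsets of $[d]$. For one such set $S$ and a fixed $T$ with $|T|\le k$,
$$\mathbb E\,z^{|S\cap T|}=\sum_{I\subseteq T}(z-1)^{|I|}\,\mathbb P(I\subseteq S)\le(1+zs/d)^k\le e.$$
Hence $\mathbb E\,z^{(|S\cap T|-a)_+}\le1+ez^{-a}$. Put $X_{j,T}=\sum_{i\ne j}(|S_i\cap T|-a)_+$. Independence and Markov's inequality give $\mathbb P(X_{j,T}>x)\le e^ez^{-x}$.

Call $j$ *bad* if $X_{j,T}>\rho_0|T|-|S_j\cap T|$ for some $T$ with $1\le|T|\le k$. Condition on $S_j$. There are at most $s^ld^{p-l}$ sets $T$ with $|T|=p$ and $|S_j\cap T|=l$. Since $z^{\rho_0}=64sd$ and $z\le d$,
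$$\mathbb P(j\text{ is bad})\le e^e\sum_{p\ge1}\sum_{l=0}^ps^ld^{p-l}(64sd)^{-p}z^l\le e^e\sum_{p\ge1}\frac{p+1}{64^p}<\frac12 .$$
So in some outcome at least $N_0/2\ge z^a/4$ indices are not bad. Keep only these.

Fix $T$ with $|T|\le k$. If some kept $j$ has $|S_j\cap T|>a$, the sum in the definition of thinness is at most
$$X_{j,T}+|S_j\cap T|-a\le\rho_0|T|-a\le(\rho_0-a/k)|T|.$$
Otherwise the sum is zero, and the bound holds because $\rho_0>1\ge a/k$. ∎

### B.2 Proof of Lemma 5.2

**Step 1: the objectives are admissible.** The function $\frac12\operatorname{dist}_2(\cdot,K_m)^2$ is convex. Its gradient is $1$-Lipschitz in $\ell_2$, and hence also from $\ell_1$ to $\ell_\infty$. The function $\frac12(B-w([d]))^2$ is also convex with a gradient that is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. So (3) satisfies Assumption 1.

Suppose that the $J_m$ share an element $j^*$ and are otherwise pairwise disjoint. Then $f(u_{j^*})=0=f^*$, so Assumption 2 holds.

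**Step 2: an accurate sparse point overlaps $S_{j^*}$.** Let $w$ be $k$-sparse. Put $T=\{i:w_i>0\}$ and $t_j=|S_j\cap T|$. We show that if $t_{j^*}\le a+\zeta$, then $f(w)$ is at least the quantity in (4).

Let $p^m=\sum_{j\in J_m}\lambda^m_ju_j$ be the Euclidean projection of $w$ onto $K_m$, written as a convex combination. An index $j\ne j^*$ belongs to at most one $J_m$. Write $\lambda_j$ for its coefficient, with $\lambda_j=0$ if it belongs to none. For $i\in T$ put $v_i=\max_mp^m_i$, and for $y\ge0$ put $T_y=\{i\in T:v_i>y\}$.

If $y<B\lambda_j/s$, then $S_j\cap T\subseteq T_y$. Applying thinness to each $T_y$ gives
$$\frac Bs\sum_{j\ne j^*}\lambda_j(t_j-a)_+\le\int_0^\infty\sum_j(|S_j\cap T_y|-a)_+\,dy\le\rho\int_0^\infty|T_y|\,dy=\rho\,v(T).$$
Now use $t_j\le a+(t_j-a)_+$ for $j\ne j^*$, and $t_{j^*}\le a+\zeta$. We obtain
$$\sum_mp^m(T)=\frac Bs\sum_m\sum_{j\in J_m}\lambda_j^mt_j\le\frac{MB(a+\zeta)}s+\rho\,v(T).\tag{5}$$

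Define
$$E_-=\sum_m\sum_{i\in T}(w_i-p_i^m)_+,\qquad E_+=\sum_m\sum_{i\in T}(p_i^m-w_i)_+.$$
The left side of (5) equals $Mw(T)-E_-+E_+$, and $v(T)\le w(T)+E_+$. Since $0\le\rho\le2$,
$$E_-+E_+\ \ge\ E_-+(\rho-1)E_+\ \ge\ (M-\rho)\,w(T)-\frac{MB(a+\zeta)}s .$$
Put $X=(E_-+E_+)/M$ and $Y=|B-w([d])|$. We have $w(T)\ge w([d])\ge B-Y$ and $0\le1-\rho/M\le1$. It follows that $X+Y\ge B\theta$.

The Cauchy–Schwarz inequality over at most $Mk$ terms gives $\frac1M\sum_m\|w-p^m\|_2^2\ge X^2/k$. A second application gives
$$f(w)\ge\frac L2\Big[\frac{1-\beta}kX^2+\beta Y^2\Big]\ge\frac L2\cdot\frac{(X+Y)^2}{k/(1-\beta)+1/\beta}\ge\frac{LB^2\theta_+^2}{2(1+\sqrt k)^2}.$$

**Step 3: reduction from disjointness.** Suppose that on every instance the protocol has error below (4) with probability at least $2/3$. Given inputs as in Lemma A.1, the players run it on the objectives (3). A player with an empty set uses the zero function. On disjoint inputs the objectives need not form an instance, so the players stop at the cost bound and replace any output that is not $k$-sparse by $0$.

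Player 1 then writes $T=\{i:\hat w_i>0\}$, using $k\lceil\log_2(d+1)\rceil$ bits. By thinness, the public set $J=\{j:|S_j\cap T|>a+\zeta\}$ has at most $2k/\zeta$ elements. Players 1 and 2 write the indicator vectors of $J_1\cap J$ and $J_2\cap J$ within $J$. They answer "intersecting" exactly when these two sets meet.

On disjoint inputs the answer is always correct. On intersecting inputs, Step 2 shows that $j^*\in J$ with probability at least $2/3$. The total cost is less than $c_0N/M$, which contradicts Lemma A.1. ∎

### B.3 Proof of Theorem 4.1

Put $\omega=\log(kM\log d)/\log d$, so that $d^\omega\ge2$. Let $C_1\ge3$ be a large absolute constant, and put $C=2C_1+20$.

Since $k\ge s$, the bracket in (2) is at most $(1-1/M)(1-\alpha/s)-C\omega$. We may assume that the bracket is positive. Then $\alpha/s\le1-C\omega$ and $\omega\le1/20$.

We have $z=d/(sk)\ge d^{1-2\omega}$ and $64sd\le d^{1+7\omega}$. Hence $\rho_0\le1+10\omega\le2$. Choose
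$$a=\frac{\alpha+C_1\omega}{1-2\omega},\qquad\zeta=\frac1{\log d}\le2\omega .$$
Then $\alpha/s\le a/s\le\alpha/s+(2C_1+3)\omega\le1$. Lemma 5.1 gives a thin list with $\rho=\rho_0-a/k$ and
$$N\ge\tfrac14d^{\alpha+C_1\omega}\ge2^{C_1-3}\,d^\alpha\,kM\log d .$$
For $C_1$ large enough, $c_0N/M>d^\alpha+k\lceil\log_2(d+1)\rceil+4k\log d$. So Lemma 5.2 applies, with
$$\theta\ge1-\frac1M-\frac\alpha s+\frac\alpha{Mk}-(2C_1+10)\,\omega .$$
This proves (2). ∎

## Appendix C. Proofs for the Upper Bounds

### C.1 Proof of Lemma 5.3

Smoothness gives $\|\nabla f(\bar w)\|_\infty^2\le2L(f(\bar w)-f^*)$. By (1), $2B\|\nabla f(\bar w)\|_\infty\le\nu$. Put $g=\frac1M\sum_mg_m$. We have
$$f(\bar w)\ge f^*\ge f(\bar w)+\langle\nabla f(\bar w),w^*-\bar w\rangle .$$
These two inequalities give
$$|g(w)-(f(w)-f^*)|\le\nu\qquad\text{whenever }\|w\|_1\le B.\tag{6}$$
So every point of $\bigcap_mC_m$ has error at most $\varepsilon/2+\nu\le\varepsilon$.

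Round the entries of $w^*$ toward zero to multiples of $h$. The result $w^\circ$ equals $\pi(x)$ for some word $x$, and $\|w^\circ\|_1\le B$. Its error is at most $L(sh)^2/2=\nu$, so $g(w^\circ)\le2\nu$ by (6). Each $g_m$ is nonnegative by convexity. Hence $g_m(w^\circ)\le2M\nu=\varepsilon/2$ for every $m$. ∎

### C.2 Proof of Lemma 5.4

**The map $\phi$.** For a sequence $\mathbf x=(x^1,\dots,x^t)$ of words, let $H(\mathbf x)$ be the set of $c\in[M]^t$ for which $\{(x^i,c_i)\}_{i\le t}$ is not resolved.

Suppose that $H(\mathbf x)$ shatters $Y$. No word occurs at $M$ positions of $Y$, since giving those positions distinct labels would resolve the collection. At most $\tau_r$ distinct words occur in $Y$, since otherwise we could label them according to a balanced tuple with disjoint parts. Thus $|Y|\le M\tau_r$. For every $\mathbf x$, fix in advance an assignment as in Lemma A.3 with $D=M\tau_r$.

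In step 2(d), draw a public uniform index $I\in[t]$, and place the sample in the other $t-1$ positions. To define $\phi(x)$, put $x$ in position $I$. This determines a sequence $\mathbf x$, and the sample labels determine a line in direction $I$.

- If the line is not full, let $\phi(x)$ be the $I$-th coordinate of its first point outside $H(\mathbf x)$.
- If the line is full, let $\phi(x)$ be the $I$-th coordinate of the point to which it is assigned.

**One iteration.** Condition on the past. For the analysis, fill position $I$ with one more independent draw from the weights. The resulting labelled sequence $(\mathbf x,c)$ consists of $t$ independent draws and is independent of $I$.

If the algorithm does not stop in this iteration, then $c\in H(\mathbf x)$. If also $\phi(x^I)=c_I$, then the line through $c$ in direction $I$ is full and is assigned to $c$. Given $(\mathbf x,c)$, this holds for at most $M\tau_r$ values of $I$. The two events therefore occur together with probability at most $M\tau_r/t=1/(4M)$.

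**All iterations.** Let $W_i$ be the total weight after $i$ iterations, with $W_i=0$ if the algorithm has stopped. We have shown that $\mathbb EW_{i+1}\le(1+\frac1{4M})\mathbb EW_i$. Hence $\mathbb EW_R\le Mn^se^{R/(4M)}$.

A common word has $M$ weights, and one of them doubles in every completed iteration. So $W_R\ge2^{R/M}$ if the algorithm has not stopped. By Markov's inequality, this has probability at most
$$Mn^s\exp\!\big(-(\log2-\tfrac14)R/M\big)\le\tfrac13 .$$

Each iteration uses $O(M(R+\log n^s))$ bits for the total weights and $O(t\log(Mn^s))$ bits for the rest. Multiplying by $R$ gives the stated cost. ∎

### C.3 Proof of Lemma 5.5

If $M>s$, then $\gamma=s$ and the bound exceeds the number of words. So let $M\le s$. Partition $[s]$ into blocks $I_1,\dots,I_M$, each of size at least $\lfloor s/M\rfloor$, with indices taken modulo $M$. An *$m$-fibre* is a class of words that agree outside $I_m$. For each $m$, there are at most $V=n^\gamma$ such fibres.

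Put $D=\ell+M\ell^2V^{1/\ell}$, and let $F$ be a set of more than $MVD$ words. Since $MVD\le2M^2\ell^2V^{1+1/\ell}$, it suffices to find in $F$ an $\ell$-balanced tuple with disjoint parts.

**Walks.** While some fibre contains at least one but fewer than $D$ remaining words, delete those words. Each fibre is emptied at most once, so a nonempty set $F'$ remains. Fix $x^0\in F'$. A *walk* is a sequence $x^1,\dots,x^\ell$ of distinct words of $F'$ such that $x^i$ agrees with $x^{i-1}$ outside $I_i$. There are at least $(D-\ell)^\ell$ walks.

**Imbalance.** For a walk, put
$$\sigma_m=\sum_{i\in[\ell],\ i\equiv m\ (\mathrm{mod}\ M)}\pi(x^i).$$
We claim that the differences $\sigma_m-\sigma_{m'}$ are determined by the $(\ell+1)$-fibre of $x^\ell$.

Consider a position in the block $I_b$. Its letter can change only at times $i\equiv b$. Cut $[\ell]$ into intervals just before these times, so that the letter is constant on each interval. There are three kinds of interval.

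- An interval of length $M$ contributes equally to all the $\sigma_m$.
- An interval before the first such time carries the letter of $x^0$, which is fixed.
- Any other interval is an incomplete final one. It exists only if $b\not\equiv\ell+1$, and it carries the letter of $x^\ell$. That letter is determined by the $(\ell+1)$-fibre.

The intervals are the same for all walks, so the claim follows.

**Disjoint pieces.** At least $(D-\ell)^\ell/V$ walks end in the same $(\ell+1)$-fibre. Give each word an independent uniform time stamp in $[\ell]$. Among these walks, keep those in which $x^i$ has stamp $i$ for every $i$. For some choice of stamps, the number kept is at least
$$\frac{(D-\ell)^\ell}{V\ell^\ell}=(M\ell)^\ell>\ell!\,(M-1)^\ell .$$
Distinct kept walks have distinct sets of words. Apply Lemma A.2(i) and remove the core. This leaves pairwise disjoint nonempty sets $Q_1,\dots,Q_M$, all with the same set of stamps.

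Let $Q_{j,m}$ consist of the words of $Q_j$ whose stamp is congruent to $m$. The core contributes the same amount to $\sigma_m$ in all $M$ walks. By the claim, there are therefore vectors $b_j$ and $\psi_m$ with
$$\sum_{x\in Q_{j,m}}\pi(x)=b_j+\psi_m\qquad\text{for all }j,m.$$

**Cyclic shifts.** Put $P_m=\bigcup_{j=1}^MQ_{j,m+j}$. These sets are pairwise disjoint. Since $|Q_{j,m}|$ does not depend on $j$, each has size $|Q_1|\in[\ell]$. Each has sum $\sum_jb_j+\sum_{m'}\psi_{m'}$. So they form the required tuple. ∎

### C.4 Proof of Lemma 5.6

Let $s=2q+1$, and write words as $(x,y,z)$ with $x,y\in\Sigma^q$ and $z\in\Sigma$. We also write $\pi$ for the sum of the letters of a shorter string. Let $F$ contain no $2\ell$-balanced pair with disjoint parts.

**Cleaning.** Take a maximal collection of disjoint pairs of words of $F$ that agree in $(y,z)$. Regard each pair as an edge between its two values of $x$. If this multigraph had a cycle of length at most $2\ell$, we could orient the cycle. The words at the tails and the words at the heads would then form a balanced pair with disjoint parts. So by Lemma A.2(ii), there are at most $2n^{q(1+1/\ell)}$ pairs.

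Delete their words, and repeat for pairs that agree in $(x,z)$. At most $8n^{q(1+1/\ell)}$ words are deleted in total. In the remaining set $F'$, a word is determined by $(x,z)$, and also by $(y,z)$.

**A graph on pairs.** Define a multigraph on $\Sigma^q\times\Sigma^q$, which has at most $V=n^{2q}$ vertices. Any two distinct words $p=(x,y,z)$ and $p'=(x',y',z)$ of $F'$ give an edge between $(x,y')$ and $(x',y)$. When the edge is traversed in this order, call $p$ its first word and $p'$ its second. With $\psi(x,y)=\pi(x)-\pi(y)$, we have
$$\pi(p)-\pi(p')=\psi(x,y')-\psi(x',y).\tag{7}$$
By the cleaning step, a given word occurs in at most two edges at any vertex.

Put $D=4\ell+2\ell^2V^{1/\ell}$, and suppose that there are more than $VD$ edges. Then some subgraph has minimum degree at least $D$. From a fixed vertex of this subgraph, there are at least $(D-4\ell)^\ell>V(\ell!)^2$ walks of $\ell$ steps that use $2\ell$ distinct words.

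At most $(\ell!)^2$ of these walks have a given set $P$ of first words and a given set $Q$ of second words. So two walks with the same endpoint have $(P,Q)\ne(P',Q')$. The integer function $\chi=\mathbf 1_P-\mathbf 1_Q-\mathbf 1_{P'}+\mathbf 1_{Q'}$ is nonzero and sums to zero. By (7), $\sum_p\chi(p)\pi(p)=0$. Its positive and negative parts form a $2\ell$-balanced pair with disjoint parts, which is a contradiction.

**Counting.** Let $N_z$ be the number of words of $F'$ with last letter $z$. We have shown that $\sum_z\binom{N_z}2\le VD$. By Cauchy–Schwarz and $D\le6\ell^2V^{1/\ell}$,
$$|F'|\le n+\sqrt{2nVD}\le n+4\ell\,n^{s/2+q/\ell}.$$
Adding the deleted words gives $|F|\le13\ell\,n^{(1+1/\ell)s/2}$. ∎

### C.5 Proof of Theorem 4.2

Lemma A.4(ii), with $X$ the whole ball and $\eta=\nu^2/(8LB^2)$, gives (1) at cost $O(M^3\Lambda^2d\log(M\Lambda))$. By Lemmas 5.3 and 5.4, the algorithm stops in step 2(c) with probability at least $2/3$.

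In that case, for every $m$, the output is a mean of at most $r$ points of $C_m$, each of which is $s$-sparse. It is therefore $rs$-sparse and lies in $\bigcap_mC_m$, so its error is at most $\varepsilon$. The cost follows from Lemmas 5.4–5.6, using $M\le n^2$. ∎

### C.6 Proof of Theorem 4.3

For each $J\subseteq[d]$ of size $j$, apply Lemma A.4(ii) to
$$X_J=\{w:\|w\|_1\le B,\ \|w_{J^c}\|_1\le(1-j/s)B\}.$$
If $J$ indexes the $j$ largest entries of $w^*$ in absolute value, then $w^*\in X_J$. Estimate the values of the resulting points by Lemma A.4(i). Let $\bar w\in X_J$ be the point with the smallest estimate. Its error is at most $3\eta$.

Put $u=\bar w_{J^c}$, $b=\|u\|_1$, $q=k-j$ and $w^0=\bar w$. For $i=1,\dots,q$, let $y^i=w^{i-1}-u/q$, and estimate $\nabla f(y^i)$. Choose $v^i\in\{\pm be_1,\dots,\pm be_d\}$ with the smallest inner product with the estimate, and put $w^i=y^i+v^i/q$.

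All these points have $\ell_1$ norm at most $B$, and $\langle\nabla f(y^i),v^i-u\rangle\le\eta/2$. Smoothness, followed by convexity, gives
$$f(w^i)\le f(y^i)+\frac{\langle\nabla f(y^i),u\rangle}q+\frac\eta{2q}+\frac{Lb^2}{2q^2}\le f(w^{i-1})+\frac\eta{2q}+\frac{Lb^2}{2q^2}.$$
The point $w^q=\bar w_J+\frac1q\sum_iv^i$ is $k$-sparse. Summing over $i$ and using $b\le(1-j/s)B$ gives the error bound. The cost is that of at most $d^j$ calls to Lemma A.4(ii) and at most $d^j+k$ calls to Lemma A.4(i). ∎
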